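\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Av}{Av}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{\Large\textbf{A lower bound for simulation-based estimation of the Hurst parameter in non-contractive Stochastic Differential Equations with additive fractional noise}}
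\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haress and Richard estimate the drift, the diffusion matrix and the Hurst parameter of a fractional SDE by matching the empirical law of the observations and their increments with that of a simulated Euler scheme. For contractive drifts, a long and fine simulation satisfies the same error bound as the oracle estimator, which uses the exact stationary laws. We show that this fails for drifts that contract only at large distances. We construct a sequence of smooth planar models, with growing Lipschitz and dissipativity constants, whose stationary laws converge uniformly to those of a fractional Ornstein-Uhlenbeck model. For the characteristic function distance, any fixed data set and any model far enough in the sequence, all sufficiently fine and long simulations return a Hurst parameter close to the largest admissible value. The cause is a transition in the Hurst parameter. Away from the largest value, all simulated paths follow the Ornstein-Uhlenbeck process. At that value, exceptional drift parameters reproduce any prescribed bounded signal up to a small mean square error. In each single model of the sequence, the estimator of the Hurst parameter is nevertheless consistent under identifiability.
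\end{abstract}

\section{Introduction}

Let $B^H$ be a fractional Brownian motion (fBm) with Hurst parameter $H\in(0,1)$, and let $Y^\theta$ solve
\begin{equation}\label{eq:sde}
Y^\theta_t=y_0+\int_0^t b_\xi(Y^\theta_s)\,ds+\sigma B^H_t,\qquad \theta=(\xi,\sigma,H)\in\Theta=\Xi\times\Sigma\times\cH .
\end{equation}
The solution with parameter $\theta_0$ is observed with a fixed step $h>0$. Haress and Richard \cite{HR} append $q$ increments to each observation and form the empirical measure $\nu_n$ of the first $n$ augmented observations. They study the two estimators
\begin{equation}\label{eq:est}
\hat\theta_n\in\argmin_{\theta\in\Theta} d(\nu_n,\mu_\theta),\qquad
\hat\theta_{n,N,\gamma}\in\argmin_{\theta\in\Theta} d(\nu_n,\nu^{\theta}_{N,\gamma}).
\end{equation}
Here $d$ is a distance between probability measures, $\mu_\theta$ is the stationary law of the augmented process, and $\nu^\theta_{N,\gamma}$ is its approximation by $N$ steps of an Euler scheme with step $\gamma$. One simulated noise serves for all $\theta$. The first estimator is called the oracle, since $\mu_\theta$ is rarely known.

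The results of \cite{HR} require a contractive drift. In that case the second contrast in \eqref{eq:est} converges to the first, uniformly in $\theta$, as $N\to\infty$ and then $\gamma\to0$. With enough computation, the simulated estimator therefore inherits the error bound of the oracle. That bound involves only the law of the data and an identifiability constant.

Ergodicity of \eqref{eq:sde} needs much less: contraction at large distances suffices \cite{Hairer}. Under this weaker assumption, and for known $\sigma$ and $H$, Panloup, Tindel and Varvenne \cite[Theorem 2.8]{PTV} prove consistency when the minimum is restricted to a finite grid, whose mesh is sent to zero last. For the minimum over the whole parameter set they too assume contraction \cite[Theorem 2.9]{PTV}. Contraction or monotonicity plays the same role in the strong consistency theory for Markov models \cite{DS,Santos}. Synchronisation beyond the contractive case has recently been obtained for fractional SDEs in a regime of negative Lyapunov exponent \cite{BG1,BG2}. None of these works gives a lower bound for $\hat\theta_{n,N,\gamma}$.

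\medskip

In this paper we show that, without contraction, the simulated estimator can disregard the data. We add to a planar fractional Ornstein-Uhlenbeck (OU) drift three sine waves of wavelength of order $\varepsilon$ and amplitude of order $\varepsilon^{\frac12-\frac1{2H^*}}$, where $H^*=\max\cH$. For small $\varepsilon$ this hardly changes any of the stationary laws, so the oracle is unaffected. It also hardly changes the simulated paths, uniformly over all parameters with $H$ bounded away from $H^*$. At $H=H^*$, however, the drift parameter acts as a control: given a bounded signal, some value of $\xi$ makes the simulated path follow it for all time, up to a small mean square error (Theorem~\ref{thm:dyn}).

Such a parameter fits a given data set better than any stationary law of the model. Hence the estimated Hurst parameter is close to $H^*$, whatever the true one is (Theorem~\ref{thm:main}). This holds for the characteristic function distance of \cite{HR}, which compares entire laws, and with high probability for Wasserstein distances. The wavelength has to depend on the sample size, and we prove that this is necessary in our class of examples (Proposition~\ref{prop:cons}).

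Several ideas in the proof come from elsewhere. Exceptional points of a stochastic flow can travel at linear speed while each fixed point diffuses; this is due to Cranston, Scheutzow and Steinsaltz \cite{CSS,SS}. Negative moments of the two-point motion, and the corresponding energies of measures, are used as in \cite{BS,DKK}. Our averaging argument is a form of the perturbed test function method \cite{Kushner}; see \cite{KNR} for a diffusive limit of a shear flow driven by fBm. The estimate below $H^*$ follows the Young integration approach of \cite{CG}. Irregular drifts that separate solutions with the same fractional noise are constructed in \cite{HCR}, to disprove pathwise uniqueness.

\paragraph{Organisation of the paper.} Section~\ref{sec:setting} describes the example and states the results. In Section~\ref{sec:stat} we deduce the statistical results from Theorem~\ref{thm:dyn}. Section~\ref{sec:block} studies the one-point and two-point motions of the Euler scheme on a short time block. Theorem~\ref{thm:dyn} is proved in Section~\ref{sec:dyn}.

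\section{A family of examples}\label{sec:setting}

\subsection{Notation and assumptions}

\paragraph{Notations.} The state space is $\R^2$ and $e_1=(1,0)$. All the simulated fBms are built from one two-sided Brownian motion $W$, independent of the data, by the Mandelbrot-Van Ness formula. We normalise them so that each coordinate of $B^H_1$ has variance one.

Fix $h>0$ and $q\ge1$. The augmented process of a path $Y$ is
\[
X_t=(Y_t,\;Y_{t+h}-Y_t,\;\dots,\;Y_{t+qh}-Y_t)\in\R^{2(q+1)},
\]
and $\nu_n=\frac1n\sum_{i<n}\delta_{X_{ih}}$ for the observed path. The step $\gamma\le\frac12$ is always such that $h/\gamma$ is an integer. The Euler scheme starts from $y_0$ and satisfies
\[
Y^{\theta,\gamma}_{(m+1)\gamma}=Y^{\theta,\gamma}_{m\gamma}+\gamma b_\xi(Y^{\theta,\gamma}_{m\gamma})+\sigma(B^H_{(m+1)\gamma}-B^H_{m\gamma}).
\]
We set $\nu^\theta_{N,\gamma}=\frac1N\sum_{m<N}\delta_{X^{\theta,\gamma}_{m\gamma}}$.

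The Wasserstein distances are denoted by $\cW_r$, and $\mathcal D_2$ is the set of distances bounded by a multiple of $\cW_2$. The rates in \cite{HR} are proved for
\[
d_{CF,p}(\mu,\nu)^2=\int|\hat\mu(\chi)-\hat\nu(\chi)|^2g_p(\chi)\,d\chi,\qquad g_p(\chi)=c_p(1+|\chi|^2)^{-p},
\]
where $\hat\mu$ is the characteristic function of $\mu$. We fix $p>q+2$, so that $d_{CF,p}\in\mathcal D_2$. For a nonnegative sequence we write $\Av_m u_m=\limsup_{N}\frac1N\sum_{m<N}u_m$.

\paragraph{Assumptions.} We take $\Xi=[-2,2]$. The set $\Sigma$ is any compact set of invertible matrices containing $\Id$, and $\cH$ is any compact subset of $(0,1)$, with maximum $H^*$. The true parameter is $\theta_0=(0,\sigma_0,H_0)\in\Theta$. We refer to the following conditions.
\begin{itemize}
\item[$\mathbf{A_w}$.] The map $(\xi,y)\mapsto b_\xi(y)$ is smooth. There are $\beta,K>0$ and $\beta'\ge0$ such that every $b_\xi$ is $K$-Lipschitz and $(b_\xi(x)-b_\xi(y))\cdot(x-y)\le\beta'-\beta|x-y|^2$.
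\item[$\mathbf{I_w}$.] $\mu_\theta=\mu_{\theta_0}$ only if $\theta=\theta_0$.
\item[$\mathbf{I_s}$.] There is $c_1>0$ such that $d_{CF,p}(\mu_\theta,\mu_{\theta_0})^2\ge c_1|\theta-\theta_0|^2$ on $\Theta$.
\end{itemize}
The contraction assumption of \cite{HR} corresponds to $\beta'=0$. Under $\mathbf{A_w}$, equation \eqref{eq:sde} has a unique adapted stationary solution in law, and $(Y^\theta_{t+s})_{s\ge0}$ converges to it in law as $t\to\infty$ \cite{Hairer}. This defines $\mu_\theta$.

\subsection{The drift}

Let $k_1,k_2,k_3$ be the unit vectors with angles $0,\frac{2\pi}3,\frac{4\pi}3$, and let $k^\perp$ be the rotation of $k$ by $\frac\pi2$. For $M\ge1$ and $\varepsilon\in(0,1)$, set
\begin{equation}\label{eq:v}
w(x)=\sum_{i=1}^3k_i^\perp\sin(k_i\cdot x),\qquad v(y)=A\,w(y/\varepsilon),\qquad A=\sqrt M\,\varepsilon^{\frac12-\frac1{2H^*}} .
\end{equation}
Fix a smooth $\varphi:\R\to[0,1]$ that is supported in $[1,2]$ and equals $1$ on $[\frac54,\frac74]$. The \emph{model associated with $v$} has drift
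\begin{equation}\label{eq:b}
b_\xi(y)=-(y-\xi e_1)+\varphi(\xi)\,v(y-\xi e_1).
\end{equation}
It satisfies $\mathbf{A_w}$ with $\beta=\frac12$ and $\beta'=2\|v\|_\infty^2$.

The choice $v=0$ gives the \emph{linear model}, a fractional OU process with mean $\xi e_1$. We mark its objects with a superscript $0$, as in $\mu^0_\theta$, $Y^{0,\theta,\gamma}$ and $\nu^{0,\theta}_{N,\gamma}$. The two models coincide for $\xi\notin(1,2)$. In particular the law of the data does not depend on $v$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
There are vector fields $v_j$ of the form \eqref{eq:v} and numbers $\gamma_j>0$, $j\ge1$, such that the associated models have the following properties.
\begin{itemize}
\item[(i)] $\sup_{\theta\in\Theta}\cW_2(\mu_\theta,\mu^0_\theta)\le1/j$.
\item[(ii)] Let $d=d_{CF,p}$. For every $n\ge1$ and all values of the observations, there is $j_0$ with the following property. If $j\ge j_0$ and $\gamma\le\gamma_j$, then almost surely, for all large $N$, every minimiser $\hat\theta_{n,N,\gamma}$ satisfies
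\[
\hat H_{n,N,\gamma}>H^*-1/j\qquad\text{and}\qquad\hat\xi_{n,N,\gamma}\in[1,2].
\]
\item[(iii)] Let $d=\cW_1$ or $d=\cW_2$. The conclusion of (ii) holds for a set of observations whose probability under $\theta_0$ is at least $1-Cn^{-1/2}$.
\end{itemize}
\end{theorem}

This separates the two estimators in \eqref{eq:est}.

\begin{corollary}\label{cor:lower}
Let $d=d_{CF,p}$ and assume that the linear model satisfies $\mathbf{I_s}$. For all large $j$, the model associated with $v_j$ satisfies $\mathbf{I_s}$ with constant $c_1/4$, and
\[
\EE|\hat\theta_n-\theta_0|^2\le C\,n^{-\min(1,\,2-2H^*)}
\]
with $C$ independent of $n$ and $j$. In contrast, for every $n\ge1$,
\[
\liminf_{j\to\infty}\ \liminf_{\gamma\to0}\ \liminf_{N\to\infty}\ \EE|\hat H_{n,N,\gamma}-H_0|^2\ \ge\ (H^*-H_0)^2 .
\]
\end{corollary}

The linear model satisfies $\mathbf{I_s}$, for instance, when $\Sigma$ consists of positive multiples of $\Id$ and $h$ is small. Indeed the correlation at lag $h$ then has a positive derivative in $H$ \cite[Section 5.2]{HR}, so the mean and covariance of the Gaussian law $\mu^0_\theta$ form a bi-Lipschitz function of $\theta$.

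Theorem~\ref{thm:main} rests on the following description of the simulated paths.

\begin{theorem}\label{thm:dyn}
Let $R,\eta>0$. There is $M\ge1$ such that, for every small enough $\varepsilon$, there is $\gamma_0>0$ for which the model \eqref{eq:v}--\eqref{eq:b} satisfies the following for all $\gamma\le\gamma_0$.
\begin{itemize}
\item[(i)] For each fixed $\theta\in\Theta$, we have $\cW_2(\mu_\theta,\mu^0_\theta)\le\eta$ and, almost surely,
\[
\Av_m|Y^{\theta,\gamma}_{m\gamma}-Y^{0,\theta,\gamma}_{m\gamma}|^2\le\eta^2 .
\]
\item[(ii)] Almost surely,
\[
\limsup_{N\to\infty}\ \sup_{\theta\in\Theta:\,H\le H^*-\eta}\ \frac1N\sum_{m<N}|Y^{\theta,\gamma}_{m\gamma}-Y^{0,\theta,\gamma}_{m\gamma}|^2\le\eta^2 .
\]
\item[(iii)] Let $(x_i)_{i\ge0}$ be any deterministic sequence in $\R^2$ with $|x_i|\le R$. Almost surely, every nonempty open subinterval of $[\frac54,\frac74]$ contains a $\xi$ such that, for $\theta=(\xi,\Id,H^*)$,
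\[
\Av_m|Y^{\theta,\gamma}_{m\gamma}-x_{\lfloor m\gamma/h\rfloor}|^2\le\eta^2 .
\]
\end{itemize}
\end{theorem}

The drift is fixed before $\gamma$, and the bounds hold for all small $\gamma$. The effect is therefore not a numerical instability that a finer step would remove.

Our last result shows that $j_0$ must depend on the data in Theorem~\ref{thm:main}.

\begin{prop}\label{prop:cons}
Let $v$ be a bounded Lipschitz vector field in \eqref{eq:b}, let $d\in\mathcal D_2$, and assume that the linear model satisfies $\mathbf{I_w}$. Then almost surely
\[
\lim_{\gamma\to0}\ \limsup_{n,N\to\infty}\ \big(|\hat\sigma_{n,N,\gamma}-\sigma_0|+|\hat H_{n,N,\gamma}-H_0|\big)=0 .
\]
\end{prop}

\begin{remark}
The constants $K$ and $\beta'$ of our models grow with $j$. In the contractive case, $K$ plays no role in the error bound once $N\to\infty$ and $\gamma\to0$. Corollary~\ref{cor:lower} shows that no such bound, at any rate, holds under $\mathbf{A_w}$. It does not give inconsistency in one fixed model, and Proposition~\ref{prop:cons} excludes this for $(\sigma,H)$ in the class \eqref{eq:b}. We do not decide whether $\hat\theta_{n,N,\gamma}$ is consistent in every model satisfying $\mathbf{A_w}$ and $\mathbf{I_w}$. All our statements concern global minimisers, as do the theorems of \cite{HR}.
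\end{remark}

\section{The estimator $\hat\theta_{n,N,\gamma}$}\label{sec:stat}

In this section we assume Theorem~\ref{thm:dyn}. The linear model is contractive, so \cite[Proposition 4.2 (i)--(ii)]{HR}, whose proof does not use identifiability, gives
\begin{equation}\label{eq:lin}
\limsup_{N\to\infty}\ \sup_{\theta\in\Theta}\cW_2(\nu^{0,\theta}_{N,\gamma},\mu^0_\theta)\le\epsilon(\gamma)\quad\text{a.s.},
\end{equation}
where $\epsilon(\gamma)$ is deterministic and tends to $0$ with $\gamma$. The laws $\mu^0_\theta$ are nondegenerate Gaussian laws that depend continuously on $\theta$.

\subsection{Periodic signals fit better than stationary laws}

For a periodic sequence $x=(x_i)$, let $\nu_x$ be the average over one period of the Dirac masses at $(x_i,x_{i+1}-x_i,\dots,x_{i+q}-x_i)$.

\begin{lemma}\label{lem:gap}
For $d=d_{CF,p}$ and any observations, there is a periodic sequence $x$ such that
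\begin{equation}\label{eq:gap}
d(\nu_n,\nu_x)<d_0:=\min_{\theta\in\Theta}d(\nu_n,\mu^0_\theta).
\end{equation}
For $d=\cW_1$ or $\cW_2$, the same holds with probability at least $1-Cn^{-1/2}$.
\end{lemma}

\begin{proof}
Let $d=d_{CF,p}$ and let $\mu=\mu^0_\theta$ attain the minimum. Since $\nu_n$ is atomic, $d_0>0$. Define
\[
f(z)=\operatorname{Re}\int e^{i\chi\cdot z}\,\overline{(\hat\mu-\hat\nu_n)(\chi)}\,g_p(\chi)\,d\chi .
\]
This function is continuous and vanishes at infinity. It is not zero, because $\mu(f)-\nu_n(f)=d_0^2$.

We claim that $\nu_x(f)<\mu(f)$ for some periodic $x$. The argument is a version of the subordination principle of ergodic optimisation \cite{Bousch}. View $F=f-\mu(f)$ as a function of $q+1$ consecutive terms of a sequence, and suppose that all its periodic averages are nonnegative. Repeating a finite word periodically, we see that the sum of $F$ over the windows of any finite word is at least $-C_0$, where $C_0=q\|F\|_\infty$.

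Suppose that one periodic average is positive. Then there are $\ell$ and a nonempty open set $O$ of words of length $\ell$ whose sums exceed $3C_0+1$. Cut $L\ell$ consecutive samples of the stationary OU process with parameter $\theta$ into $L$ words of length $\ell$, and let $L'$ of these lie in $O$. They leave at most $L'+1$ gaps and $2L'$ junctions, each contributing at least $-C_0$. So the total sum is at least $L'-C_0$. Its expectation is zero, whence $L\,\PP(O)\le C_0$ for all $L$. This is impossible, since a nondegenerate Gaussian law charges $O$.

Thus all periodic averages of $F$ vanish. The constant sequence equal to $x_*$, with $|x_*|\to\infty$, gives $\mu(f)=0$. The sequence with period $(x_0,\dots,x_q,x_*)$, with $|x_*|\to\infty$, then shows that $F(x_0,\dots,x_q)=0$. Hence $f=0$, a contradiction, and the claim is proved.

The derivative of $d(\nu_n,(1-t)\mu+t\nu_x)^2$ at $t=0$ is $2(\nu_x(f)-\mu(f))<0$. So some mixture $(1-t)\mu+t\nu_x$ is at distance less than $d_0$ from $\nu_n$. By the ergodic theorem, this mixture is a weak limit of measures $\nu_{x'}$: take as period a long typical OU sample followed by a long piece of $x$. Weak convergence implies convergence for $d_{CF,p}$, and \eqref{eq:gap} follows.

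For the Wasserstein distances, note that the laws $\mu^0_\theta$ have uniformly bounded densities in dimension $2(q+1)\ge4$. The balls of radius $cn^{-1/4}$ around the atoms of $\nu_n$ thus have total mass at most $\frac12$, and $d_0\ge\frac c2n^{-1/4}$. Let $x$ repeat the first $n$ observations. Only $q$ atoms of $\nu_x$ differ from those of $\nu_n$, so $\EE\,\cW_2(\nu_n,\nu_x)^2\le C/n$. Markov's inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:lower}}

Let $v_j$ and $\gamma_j$ be given by Theorem~\ref{thm:dyn} with $R=j$ and $\eta=1/j$. Decrease $\gamma_j$ so that $\epsilon(\gamma)\le1/j$ for $\gamma\le\gamma_j$. Then (i) holds.

Let $x$ satisfy \eqref{eq:gap}, and let $j\ge\max_i|x_i|$. By Theorem~\ref{thm:dyn}(iii), there is almost surely a parameter $\theta^*$ with
\[
\limsup_N d(\nu_n,\nu^{\theta^*}_{N,\gamma})\le d(\nu_n,\nu_x)+C/j .
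\]
Let $\Theta_j$ be the set of parameters with $H\le H^*-1/j$ or $\xi\notin(1,2)$. By Theorem~\ref{thm:dyn}(ii) and \eqref{eq:lin},
\[
\liminf_N\ \inf_{\theta\in\Theta_j}d(\nu_n,\nu^\theta_{N,\gamma})\ge d_0-C/j .
\]
Once $2C/j<d_0-d(\nu_n,\nu_x)$, no minimiser lies in $\Theta_j$ for large $N$. This proves (ii) and (iii).

We turn to the corollary. If $\mu_\theta\ne\mu^0_\theta$, then $|\theta-\theta_0|\ge1$, and so
\[
d(\mu_\theta,\mu_{\theta_0})\ge\sqrt{c_1}\,|\theta-\theta_0|-C/j\ge\tfrac12\sqrt{c_1}\,|\theta-\theta_0|
\]
for large $j$. Hence every $\theta$ whose oracle contrast is at most that of $\theta_0$ satisfies $|\theta-\theta_0|^2\le16c_1^{-1}d(\nu_n,\mu_{\theta_0})^2$. The data come from the linear model, for which $\EE\,d(\nu_n,\mu_{\theta_0})^2\le Cn^{-\min(1,2-2H^*)}$ by \cite[Lemma 3.5]{HR}. This gives the upper bound. The lower bound follows from Theorem~\ref{thm:main}(ii) and Fatou's lemma. \qed

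\subsection{Proof of Proposition~\ref{prop:cons}}

We work on the almost sure event where $\nu_n\to\mu_{\theta_0}$ in $\cW_2$ and \eqref{eq:lin} holds for every admissible $\gamma$ small enough. Suppose that the conclusion fails. We can then choose $\gamma_i\to0$ and $n_i,N_i\to\infty$ such that the supremum in \eqref{eq:lin} tends to $0$ and the minimisers $\theta_i$ converge to some $\theta=(\xi,\sigma,H)$ with $(\sigma,H)\ne(\sigma_0,H_0)$.

The contrast at $\theta_0$ tends to $0$, so $d(\nu^{\theta_i}_{N_i,\gamma_i},\mu_{\theta_0})\to0$. Moreover $|Y^{\theta_i,\gamma_i}-Y^{0,\theta_i,\gamma_i}|\le\|v\|_\infty$ at all times, and $\nu^{0,\theta_i}_{N_i,\gamma_i}\to\mu^0_\theta$ in $\cW_2$. The measures $\nu^{\theta_i}_{N_i,\gamma_i}$ are therefore relatively compact for $\cW_2$, and their only limit point is $\mu_{\theta_0}$.

In the limit we obtain a coupling $(G,G')$ of $\mu_{\theta_0}$ and $\mu^0_\theta$ with $G-G'$ bounded. Comparing the tails of their one-dimensional projections shows that these two Gaussian vectors have the same covariance. Thus $\mu^0_{(0,\sigma,H)}=\mu^0_{\theta_0}$, which contradicts $\mathbf{I_w}$. \qed

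\section{The Euler scheme on a short time block}\label{sec:block}

The sample size no longer appears, and $l,m,n$ now denote time indices. Let $\cF_n$ be generated by the increments of $W$ before time $n\gamma$, possibly together with variables independent of $W$. Write $\EE_n=\EE[\,\cdot\,|\cF_n]$.

\subsection{Scales and oscillating sums}

The stationary Euler scheme of the centred OU process is
\[
U_n=U_n^{\sigma,H}=\sigma\sum_{l\ge1}\gamma(1-\gamma)^{l-1}\big(B^H_{n\gamma}-B^H_{(n-l)\gamma}\big).
\]
Its moments are bounded uniformly in $\gamma,\sigma,H$. There is $t_0\in(0,1]$ such that, for unit vectors $k$ and $0\le t=(n-m)\gamma\le t_0$,
\begin{equation}\label{eq:lnd}
\Var(k\cdot U_n\,|\,\cF_m)\ge ct^{2H},\qquad\|U_n-U_m\|_{L^2}\le Ct^H .
\end{equation}
Indeed, by summation by parts, $U_n-(1-\gamma)^{n-m}U_m$ differs from $\sigma(B^H_{n\gamma}-B^H_{m\gamma})$ by $O(t^{1+H})$ in $L^2$. By the Mandelbrot-Van Ness formula, the fBm increment has conditional covariance $c_Ht^{2H}\Id$.

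Fix $M\ge1$, $\tau\ge2$ and $(\sigma,H)\in\Sigma\times\cH$. Assume $\gamma\le\varepsilon^{1/\min\cH}$ and put
\[
\delta=\gamma\varepsilon^{-1/H}\le1,\qquad a=\big(M\varepsilon^{\frac1H-1}\big)^{1/2},\qquad J=\Big\lceil\frac{\tau}{a^2\delta}\Big\rceil,\qquad\Delta=J\gamma .
\]
Constants $c,C$ do not depend on $M,\tau,\varepsilon,\gamma$ or $\theta$. Constants $c_\tau,C_\tau$ may also depend on $\tau$. We write $o(1)$ for a quantity whose modulus has a deterministic bound that tends to $0$ with $\varepsilon$ for fixed $(M,\tau)$, uniformly in $\gamma$ and $\theta$. We always take $\varepsilon$ small, depending on $(M,\tau)$. Then
\begin{equation}\label{eq:scales}
a=o(1),\qquad\gamma=a^2\delta\varepsilon/M,\qquad\tau\varepsilon/M\le\Delta\le2\tau\varepsilon/M\le t_0 .
\end{equation}
Since $H\le H^*$, we have $\varphi(\xi)A=\vartheta M/a$ for some $\vartheta\in[0,1]$. If $H=H^*$ and $\varphi(\xi)=1$, then $\vartheta=1$. The sequence $Y_n=Y^{\theta,\gamma}_{n\gamma}-\xi e_1$ satisfies
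\begin{equation}\label{eq:red}
Y_{n+1}-U_{n+1}=(1-\gamma)(Y_n-U_n)+\varepsilon a\delta\vartheta\,w(Y_n/\varepsilon).
\end{equation}

Let $y$ be $\cF_0$-measurable and set $\zeta_n=\varepsilon^{-1}\big(U_n+(1-\gamma)^n(y-U_0)\big)$. For $|x|\le1$, write the solution of \eqref{eq:red} started from $y+\varepsilon x$ as $\varepsilon(\zeta_n+z_n(x))$. Let $\cK=\{\pm k_1,\pm k_2,\pm k_3\}$, $w_k=k^\perp/(2i)$ and $\omega^k_n=e^{ik\cdot\zeta_n}$. Then $z_0=x$ and
\begin{equation}\label{eq:z}
z_{n+1}=(1-\gamma)z_n+a\delta\vartheta\sum_{k\in\cK}w_ke^{ik\cdot z_n}\omega_n^k .
\end{equation}
Note that $z_{n+1}$ is $\cF_n$-measurable. For $n\le J$ we have $|z_n|\le7\tau/a$, so $\gamma|z_n|=a\delta\,o(1)$.

For a second point $x'\neq x$ of the unit ball, let $z'_n=z_n(x')$ and $D_n=z_n-z_n'$. We have
\begin{equation}\label{eq:incr}
|z'_{n+1}-z'_n|\le Ca\delta,\qquad|D_{n+1}-D_n|\le Ca\delta\,(|D_n|\wedge1).
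\end{equation}
In particular $D_n\ne0$.

Call an adapted sequence $(\omega_n)_{n\le J}$ \emph{oscillating} if
\[
|\EE_m\omega_n|\le C\exp\big(-c((n-m)\delta)^{2H}\big)\qquad\text{for }0\le m\le n .
\]
Fix $n_1\le J$ and put $\chi_m=\delta\sum_{m<n<n_1}\EE_m\omega_n$, so that $|\chi_m|\le C$. Suppose that $G_0$ is $\cF_0$-measurable and each $G_{n+1}$ is $\cF_n$-measurable. Telescoping $G_n$ gives
\begin{equation}\label{eq:sbp}
\delta\sum_{n<n_1}\EE_0[G_n\omega_n]=O(|G_0|)+\sum_{m<n_1}\EE_0\big[(G_{m+1}-G_m)\chi_m\big].
\end{equation}
We write $\chi^k_m$ for the sequence $\chi_m$ associated with $\omega^k$.

\begin{lemma}\label{lem:osc}
Let $k,k'\in\cK$ with $k+k'\ne0$. The sequences $\omega^k_n$, $\omega^{k+k'}_n$ and $\omega^{k'}_n\chi^k_n$ are oscillating.
\end{lemma}

\begin{proof}
The first two cases follow from \eqref{eq:lnd}, because $|k+k'|\ge1$. For the third, let $l\le m<n$, $s=(m-l)\delta$ and $t=(n-m)\delta$. Given $\cF_l$, the variable
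\[
k'\cdot\zeta_m+k\cdot\zeta_n=(k+k')\cdot\zeta_m+k\cdot(\zeta_n-\zeta_m)
\]
is Gaussian. Conditioning further on $\cF_m$ shows that its standard deviation is at least $ct^H$. The right-hand side shows that it is also at least $cs^H-Ct^H$. Hence it is at least $c'(s^H+t^H)$, and it remains to sum over $n$.
\end{proof}

\subsection{Moment estimates}

Let $\cG_s$ be the class of smooth functions $\Phi(z',D)$, defined for $D\neq0$, such that
\[
(|D|\wedge1)^{i_2}\,|\nabla_{z'}^{i_1}\nabla_D^{i_2}\Phi|\le C_{i_1,i_2}|D|^s\qquad\text{for all }i_1,i_2\ge0 .
\]
It contains the smooth functions of $D$ that are homogeneous of degree $s$. It is stable under the operators
\[
\mathcal X_k=e^{ik\cdot z'}\big(w_k\cdot\nabla_{z'}+(e^{ik\cdot D}-1)\,w_k\cdot\nabla_D\big).
\]
Write $\Phi_n=\Phi(z'_n,D_n)$. For $\Phi\in\cG_s$, Taylor's formula with \eqref{eq:z} and \eqref{eq:incr} gives
\begin{equation}\label{eq:T1}
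\Phi_{n+1}-\Phi_n=a\delta\vartheta\sum_{k}\omega^k_n(\mathcal X_k\Phi)_n+a\delta\,o(1)|D_n|^s .
\end{equation}
If $g(D)$ is homogeneous of degree $s$, the damping term contributes only $O(\gamma|D_n|^s)$, and
\begin{equation}\label{eq:T2}
g_{n+1}-g_n=a\delta\vartheta\sum_k\omega_n^k(\mathcal X_kg)_n+\frac{(a\delta\vartheta)^2}2\sum_{k,k'}\omega_n^{k+k'}(Q_{k,k'})_n+a^2\delta\,o(1)|D_n|^s .
\end{equation}
Here $Q_{k,k'}=e^{i(k+k')\cdot z'}(e^{ik\cdot D}-1)(e^{ik'\cdot D}-1)\nabla^2g(w_k,w_{k'})$ belongs to $\cG_s$.

\begin{lemma}\label{lem:one}
For $n\le J$, $s\in[-2,4]$ and distinct $x,x'$ in the unit ball,
\begin{gather}
\EE_0|D_n|^s\le Ce^{Ca^2\delta n}|D_0|^s,\label{eq:mom}\\
\EE_0|z_n(x)|^2\le C\tau^2,\qquad\EE_0\sup_{|x|\le1}|z_n(x)|^2\le C_\tau,\qquad\EE_0z_J(x)-x=o(1).\label{eq:one}
\end{gather}
Moreover, for $\Phi\in\cG_s$, $k\in\cK$ and $n_1\le J$,
\begin{equation}\label{eq:second}
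a\delta\sum_{n<n_1}\EE_0[\Phi_n\omega^k_n]=a^2\delta\vartheta\sum_{m<n_1}\EE_0\big[(\mathcal X_{-k}\Phi)_m\,\omega^{-k}_m\chi^k_m\big]+o(1)|D_0|^s .
\end{equation}
\end{lemma}

\begin{proof}
Sum \eqref{eq:T2} for $g=|D|^s$, and apply \eqref{eq:sbp} and \eqref{eq:T1} to the first-order terms. We get
\[
\EE_0|D_n|^s\le C|D_0|^s+Ca^2\delta\sum_{m<n}\EE_0|D_m|^s,
\]
and Gr\"onwall's lemma gives \eqref{eq:mom}.

To prove \eqref{eq:second}, insert \eqref{eq:T1} into \eqref{eq:sbp}. By \eqref{eq:mom}, the left-hand side of \eqref{eq:second} equals
\[
a^2\delta\vartheta\sum_{k'}\sum_{m<n_1}\EE_0\big[(\mathcal X_{k'}\Phi)_m\,\omega^{k'}_m\chi^k_m\big]+o(1)|D_0|^s .
\]
For $k'\ne-k$, Lemma~\ref{lem:osc} allows us to use \eqref{eq:sbp} again. The corresponding term is at most $C_\tau a^2(1+Ja\delta)|D_0|^s=o(1)|D_0|^s$.

Next, \eqref{eq:z} gives
\[
|z_{n+1}|^2\le|z_n|^2+2(1-\gamma)a\delta\vartheta\sum_k(z_n\cdot w_k)e^{ik\cdot z_n}\omega^k_n+9a^2\delta^2 .
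\]
The increments of $(z_n\cdot w_k)e^{ik\cdot z_n}$ are at most $Ca\delta(1+|z_n|)$. By \eqref{eq:sbp}, the finite quantity $u=\max_{n\le J}\EE_0|z_n|^2$ satisfies $u\le C\tau(1+\sqrt u)$. Hence $u\le C\tau^2$.

Fatou's lemma and \eqref{eq:mom} with $s=4$ give $\EE_0|\nabla z_n(x)|^4\le C_\tau$. The bound on the supremum follows from Morrey's inequality on the unit disc, $\sup|z_n|\le|z_n(0)|+C\|\nabla z_n\|_{L^4}$.

Finally, sum \eqref{eq:z} over $n<J$ and take expectations. The damping contributes $O(\Delta\tau)=o(1)$. For the other terms use \eqref{eq:second} with $\Phi=e^{ik\cdot z'}\in\cG_0$, exchanging the names of the two points. Since $k\cdot w_{-k}=0$, we have $\mathcal X_{-k}\Phi=0$, so these terms are $o(1)$ too.
\end{proof}

\subsection{Separation of two points}

\begin{lemma}\label{lem:two}
Let $\sigma=\Id$, $H=H^*$ and $\vartheta=1$. There exist $r\in(0,1]$ independent of $(M,\tau)$, a constant $c_\tau>0$, and a functional $\cE\ge0$ of the noise before time $0$ with $\EE\cE=o(1)$, such that the following holds. On the event
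\begin{equation}\label{eq:good}
|y-U_0|\le4A,\qquad\cE\le c_\tau,
\end{equation}
we have, for $0<|D_0|\le r$ and every unit vector $e$,
\[
\EE_0|D_J|^{-1/2}\le2e^{-\tau/16}|D_0|^{-1/2}+C,\qquad\EE_0|e\cdot D_J|\ge c_\tau|D_0| .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an approximate Dynkin formula.} Let $g(D)=|D|^{-1/2}$ or $g(D)=(e\cdot D)^2$, and let $s$ be its degree. Define
\[
\cL g(D)=\sum_{i=1}^3(1-\cos(k_i\cdot D))\,(k_i^\perp\cdot\nabla)^2g(D),\qquad
\kappa'=\delta\sum_{l\ge1}e^{-(l\delta)^{2H}/2},\qquad\kappa=\kappa'+\frac\delta2 .
\]
Then $\frac12\le\kappa\le C$. We claim that, if $|y-U_0|\le4A$ and $n_1\le J$,
\begin{equation}\label{eq:dynkin}
\Big|\EE_0g(D_{n_1})-g(D_0)-\kappa a^2\delta\sum_{m<n_1}\EE_0\cL g(D_m)\Big|\le(o(1)+C_\tau\cE)\,|D_0|^s .
\end{equation}
Since $k\cdot w_{-k}=0$,
\[
\mathcal X_{-k}\mathcal X_kg=Q_{k,-k}=\tfrac12(1-\cos(k\cdot D))(k^\perp\cdot\nabla)^2g,
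\]
and the sum of these functions over $k\in\cK$ is $\cL g$. Now sum \eqref{eq:T2}. Treat the first-order terms by \eqref{eq:second}, and the second-order terms with $k+k'\ne0$ by \eqref{eq:sbp}. This yields
\[
\EE_0g(D_{n_1})-g(D_0)=a^2\delta\sum_k\sum_{m<n_1}\EE_0\Big[(Q_{k,-k})_m\Big(\omega^{-k}_m\chi^k_m+\frac\delta2\Big)\Big]+o(1)|D_0|^s .
\]
It remains to replace $\omega^{-k}_m\chi^k_m$ by $\kappa'$.

Let $P=\lceil a^{-1/2}/\delta\rceil$. The indices $m<P$ and $m\ge n_1-P$ contribute $o(1)|D_0|^s$. For the others, replacing $(Q_{k,-k})_m$ by $(Q_{k,-k})_{m-P}$ costs at most $C_\tau\sqrt a\,|D_0|^s$ in total, by \eqref{eq:T1} and \eqref{eq:mom}. We may then condition on $\cF_{m-P}$. Introduce the stationary sequences $\psi^k$ and the variable $\cE$ given by
\[
\psi^k_m=\delta\sum_{l=1}^P\EE_{m-P}\,e^{ik\cdot(U_{m+l}-U_m)/\varepsilon},\qquad
\cE^2=\frac1J\sum_{m<J}\sum_k\EE_0|\psi^k_m-\kappa'|^2 .
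\]
The terms of $\chi^k_m$ with lag $l>P$ sum to $o(1)$. For $l\le P$, the difference between $\zeta_{m+l}-\zeta_m$ and $(U_{m+l}-U_m)/\varepsilon$ is $\cF_0$-measurable and at most $4Al\gamma/\varepsilon=4al\delta\le8\sqrt a$. Therefore
\[
\EE_{m-P}[\omega^{-k}_m\chi^k_m]=\psi^k_m+o(1).
\]
The Cauchy-Schwarz inequality and \eqref{eq:mom} with exponent $2s$ now give \eqref{eq:dynkin}.

\emph{Step 2: $\EE\cE=o(1)$.} Let $t=l\delta$ and $G=k\cdot(B^H_{(m+l)\gamma}-B^H_{m\gamma})/\varepsilon$, which has law $\mathcal N(0,t^{2H})$. Then $k\cdot(U_{m+l}-U_m)/\varepsilon-G$ has $L^2$ norm at most $Ca^2t$. By the Mandelbrot-Van Ness formula,
\[
\|\EE_{m-P}G\|_{L^2}^2\le C\int_{P\delta}^\infty\big((u+t)^{H-\frac12}-u^{H-\frac12}\big)^2du\le Ct^2(P\delta)^{2H-2}=t^2o(1).
\]
Since $G-\EE_{m-P}G$ is independent of $\cF_{m-P}$, we have $\|\EE_{m-P}e^{iG}-\EE e^{iG}\|_{L^2}\le\|\EE_{m-P}G\|_{L^2}$. Together with \eqref{eq:lnd}, this gives
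\[
\big\|\EE_{m-P}\,e^{ik\cdot(U_{m+l}-U_m)/\varepsilon}-e^{-t^{2H}/2}\big\|_{L^2}\le\min\big(t\,o(1),\,2e^{-ct^{2H}}\big).
\]
Bound the minimum by the geometric mean and sum over $l$. We obtain $\|\psi^k_m-\kappa'\|_{L^2}=o(1)$, as required.

\emph{Step 3: the negative moment.} Let $g=|D|^{-1/2}$. We have
\[
\sum_i(k_i\cdot D)^2=\tfrac32|D|^2,\qquad\sum_i(k_i\cdot D)^2(k_i^\perp\cdot D)^2=\tfrac38|D|^4 .
\]
Hence
\[
\frac12\sum_i(k_i\cdot D)^2(k_i^\perp\cdot\nabla)^2g=\frac12\Big(-\frac12\cdot\frac32+\frac54\cdot\frac38\Big)g=-\frac9{64}\,g .
\]
So $\cL g=-\frac9{64}g+O(|D|^{3/2})$ for $|D|\le1$. Both $g$ and $\cL g$ are bounded for $|D|\ge1$. Thus $\kappa\cL g\le-g/16+C$ everywhere.

Let $\rho$ be the right-hand side of \eqref{eq:dynkin}, and set $u_n=g(D_0)+\kappa a^2\delta\sum_{m<n}\EE_0\cL g(D_m)$. Then
\[
u_{n+1}\le u_n+a^2\delta\big(-(u_n-\rho)/16+C\big).
\]
It follows that $\EE_0g(D_J)\le u_J+\rho\le e^{-\tau/16}g(D_0)+2\rho+C$. This is the first bound, if $c_\tau$ and $\varepsilon$ are small.

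\emph{Step 4: the spread in direction $e$.} For $g=(e\cdot D)^2$,
\[
\cL g=2\sum_i(1-\cos(k_i\cdot D))(k_i^\perp\cdot e)^2\ge\max\big(0,\;c|D|^2-C|D|^4\big).
\]
Here we used that each of $k_i\cdot D$ and $k_i^\perp\cdot e$ vanishes for at most one of the three indices.

When $a^2\delta m\le1$, \eqref{eq:mom} gives $\EE_0|D_m|^2\ge(\EE_0|D_m|^{-2})^{-1}\ge c|D_0|^2$ and $\EE_0|D_m|^4\le C|D_0|^4$. For a small absolute $r$, we get $\EE_0\cL g(D_m)\ge c|D_0|^2$ for these $m$. By \eqref{eq:dynkin}, $\EE_0(e\cdot D_J)^2\ge c|D_0|^2$ if $c_\tau$ and $\varepsilon$ are small. H\"older's inequality and \eqref{eq:mom} finally give
\[
\EE_0|e\cdot D_J|\ge\big(\EE_0(e\cdot D_J)^2\big)^{3/2}\big(\EE_0|D_J|^4\big)^{-1/2}\ge c_\tau|D_0| .\qedhere
\]
\end{proof}

\section{Typical and exceptional parameters: proof of Theorem~\ref{thm:dyn}}\label{sec:dyn}

Parts (i) and (ii) hold for every fixed $M$ when $\varepsilon$ is small. The value of $M$ is chosen in the proof of (iii). The difference $Y^{0,\theta,\gamma}_{n\gamma}-\xi e_1-U_n$ decays geometrically, uniformly in $\theta$. For (i) and (ii) it is therefore enough to bound $Z_n=Y_n-U_n$.

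By stationarity of the noise, the results of Section~\ref{sec:block} apply on each block $[jJ,(j+1)J]$. Put $\varrho=(1-\gamma)^J$, so that $\varrho^2\le1-\Delta$. From \eqref{eq:red},
\begin{equation}\label{eq:apriori}
|Z_n|\le(1-\gamma)^n|Z_0|+3A .
\end{equation}

\subsection{A fixed parameter: proof of (i)}

Take $\tau=2$. On block $j$, take $y=Y_{jJ}$ and $x=0$, so that $Z_{jJ+n}=(1-\gamma)^nZ_{jJ}+\varepsilon z_n(0)$. By \eqref{eq:one} and \eqref{eq:scales},
\[
\EE_{jJ}|Z_{(j+1)J}|^2\le(1-\Delta)|Z_{jJ}|^2+\varepsilon|Z_{jJ}|\,o(1)+C\varepsilon^2\le(1-\Delta/2)|Z_{jJ}|^2+\Delta\,o(1).
\]
In view of \eqref{eq:apriori}, the strong law for bounded martingale differences applies conditionally on $\cF_0$. It gives $\Av_j|Z_{jJ}|^2\le o(1)$. The same law applied to the block averages of $|z_n(0)|^2$ then gives $\Av_n|Z_n|^2\le o(1)$.

Taking expectations instead, we get
\[
\EE|Y^{\theta,\gamma}_t-Y^{0,\theta,\gamma}_t|^2\le Ce^{-t/2}+o(1)
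\]
for $t$ a multiple of $h$. Let $\gamma\to0$ and use Fatou's lemma, then let $t\to\infty$. By lower semicontinuity of $\cW_2$, we obtain $\cW_2(\mu_\theta,\mu^0_\theta)=o(1)$, uniformly in $\theta$. \qed

\subsection{All parameters below the critical index: proof of (ii)}

Let $H_1=H^*-\eta$, which we may assume to be at least $\min\cH$. Put $\lambda=\varepsilon^{1/H_1}$ and $n_0=\lfloor t_0/\gamma\rfloor$. In this subsection, constants may depend on $H_1$ and $M$.

\paragraph{A uniform bound on oscillating sums.} For $u=(\sigma,H)$ with $H\le H_1$, for $k\in\cK$ and for $0\le m<n\le n_0$, write $t=(n-m)\gamma$ and set
\[
S^k_{m,n}(u)=\gamma\sum_{m\le l<n}e^{ik\cdot U_l^u/\varepsilon},\qquad
\mathbf C=1\vee\sup_{u,k,m,n}\frac{|S^k_{m,n}(u)|}{(\lambda t)^{1/2}} .
\]
Since $|S^k_{m,n}|\le t$, we have $\mathbf C\le\lambda^{-1/2}$, and only $t>\lambda$ matters in the supremum. We claim that, uniformly in $\gamma$,
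\begin{equation}\label{eq:C}
\|\mathbf C\|_{L^s}\le C_{s,\rho}\,\varepsilon^{-\rho}\qquad\text{for all }s\ge1,\ \rho>0 .
\end{equation}

By \eqref{eq:lnd}, $\EE_lS^k_{m,n}=S^k_{m,l}+O(\lambda)$ for $m\le l\le n$. Along a time grid with mesh of order $\lambda$, this martingale has increments $O(\lambda)$. Azuma's inequality gives $\|S^k_{m,n}(u)\|_{L^s}\le C_s(\lambda t)^{1/2}$ for each $u$.

Next, the Mandelbrot-Van Ness formula gives $\|B^H_t-B^{H'}_t\|_{L^2}\le C(1+|t|)|H-H'|$. By Kolmogorov's criterion, $u\mapsto U^u_l$ is $\frac12$-H\"older, with a constant whose moments are bounded uniformly in $\gamma$. Round $u$ to a net of mesh $(\varepsilon\lambda)^2$, and round $m,n$ to a time grid of mesh of order $\lambda$. This changes $S^k_{m,n}(u)$ by at most $\lambda$ times one random variable with bounded moments. There are at most $\varepsilon^{-C}$ rounded triples, so $\|\mathbf C\|_{L^s}\le C_s\varepsilon^{-C/s}$. Taking $s$ large proves \eqref{eq:C}.

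\paragraph{A pathwise estimate.} Let $\alpha\in(\frac12,1)$. Then
\[
|S^k_{m,n}|\le\min\big(t,\mathbf C(\lambda t)^{1/2}\big)\le\mathbf C\lambda^{1-\alpha}t^\alpha .
\]
Put $\Gamma=A\mathbf C\lambda^{1-\alpha}$, $Z^*=\max_{n\le n_0}|Z_n|$ and
\[
F_n=\gamma\varphi(\xi)\sum_{l<n}v(Y_l)=\varphi(\xi)A\sum_kw_k\sum_{l<n}e^{ik\cdot Z_l/\varepsilon}S^k_{l,l+1} .
\]
Let $[\,\cdot\,]$ be the $\alpha$-H\"older seminorm on a grid interval of duration at most $T$. Young's inequality \cite{Young} states that
\[
\Big|\sum_{m\le l<n}(f_l-f_m)(g_{l+1}-g_l)\Big|\le C_\alpha[f][g]\,t^{2\alpha}.
\]
With \eqref{eq:red}, it gives
\[
[F]\le C_1\Gamma\big(1+[Z]T^\alpha/\varepsilon\big),\qquad[Z]\le[F]+Z^*T^{1-\alpha}.
\]
Choose $T=\min\big(t_0,(\varepsilon/(200C_1\Gamma))^{1/\alpha}\big)$. Then $[F]T^\alpha\le(\varepsilon+Z^*T)/100$.

Since $\mathbf C\le\lambda^{-1/2}$, we can choose $\gamma_0$ so that $\gamma\le T$ always holds. At most $3t_0/T$ such intervals then cover $[0,n_0]$. With $\mathbf s=\varepsilon/T$, we get $\max_{n\le n_0}|F_n|\le\frac{3t_0}{100}(\mathbf s+Z^*)$. Summation by parts gives
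\[
|Z_n-(1-\gamma)^nZ_0|\le2\max_{l\le n_0}|F_l| .
\]
Since $(1-\gamma)^{n_0}\le1-t_0/4$, we deduce
\[
Z^*\le2|Z_0|+\mathbf s,\qquad|Z_{n_0}|\le(1-t_0/8)|Z_0|+(t_0/8)\,\mathbf s .
\]

These inequalities hold for all $\theta$ with $H\le H_1$ at once, and $\mathbf s$ does not depend on $\theta$. Its shifts to consecutive blocks of length $n_0$ form a stationary ergodic sequence. Iterating and using the ergodic theorem,
\[
\limsup_N\ \sup_{\theta:\,H\le H_1}\ \frac1N\sum_{n<N}|Z_n|^2\le C\,\EE\mathbf s^2 .
\]
Finally, $\mathbf s\le C\varepsilon+C\mathbf C^{1/\alpha}\varepsilon^{\iota(\alpha)}$, where
\[
\iota(\alpha)=1+\frac1\alpha\Big(\frac{1-\alpha}{H_1}-\frac12-\frac1{2H^*}\Big),\qquad\iota(\tfrac12)=\frac1{H_1}-\frac1{H^*}>0 .
\]
Fix $\alpha>\frac12$ with $\iota(\alpha)>0$. By \eqref{eq:C}, $\EE\mathbf s^2\to0$ as $\varepsilon\to0$. \qed

\subsection{Exceptional parameters at the critical index: proof of (iii)}

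Now $\sigma=\Id$ and $H=H^*$. It suffices to treat one open interval with rational endpoints; fix a point $\xi_*$ in it. On this interval $\vartheta=1$, and $\xi$ enters \eqref{eq:red} only through the initial value $Y_0(\xi)=y_0-\xi e_1$.

We follow a cloud of parameters. At the end of each block we keep a small part of it, with a bias towards the target. Lemma~\ref{lem:two} ensures that the cloud spreads fast enough for this to go on forever.

\paragraph{The target.} Let $\bar x_n=x_{\lfloor n\gamma/h\rfloor}-\xi_*e_1$ for $n\ge0$, and $\bar x_n=0$ for $n<0$. Let $\Pi$ be the projection on the ball of radius $R'$. For $\gamma\le t_1\le t_0/2$, put $n_2=\lceil t_1/\gamma\rceil$ and
\[
T_n=\frac1{n_2}\sum_{n-n_2<l\le n}\big(\bar x_l-\Pi(U_l)\big).
\]
By the ergodic theorem and \eqref{eq:lnd},
\[
\Av_n|T_n+U_n-\bar x_n|^2\le C\big((R+2)^2t_1/h+t_1^{2H}+\EE|U_0-\Pi(U_0)|^2\big).
\]
Choose $t_1$ and $R'$, independently of $\gamma$, so that this is at most $\eta^2/9$. The sequence $T$ is adapted, and
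\[
|T_n|\le\Lambda,\qquad|T_{n+1}-T_n|\le\Lambda\gamma,\qquad\text{where }\Lambda=2(R+2+R')/t_1 .
\]
It remains to find $\xi$ within $\eta/3$ of $\xi_*$ such that
\begin{equation}\label{eq:goal}
\Av_n|Y_n(\xi)-U_n-T_n|^2\le\eta^2/9 .
\end{equation}

\paragraph{The selection.} We define probability measures $\pi_j$ on parameters, with decreasing compact supports. Let $\pi_0$ be uniform on a closed subinterval containing $\xi_*$, of positive length at most $\min(\varepsilon r,\eta/3)$. Given $\pi_j$, set
\[
\bar y_j=\int Y_{jJ}\,d\pi_j,\qquad\mathsf x_j(\xi)=\frac{Y_{jJ}(\xi)-\bar y_j}{\varepsilon},\qquad V_j=T_{jJ}-(\bar y_j-U_{jJ}).
\]
Write $V_j=|V_j|\mathbf e_j$ with $\mathbf e_j$ a unit vector. The construction will ensure that the image of $\operatorname{supp}\pi_j$ under $\mathsf x_j$ has diameter at most $r$, and so lies in the unit ball.

Apply Section~\ref{sec:block} on block $j$ with $y=\bar y_j$. Let $\mathsf z(\xi)=z_J(\mathsf x_j(\xi))$ and $\bar{\mathsf z}=\int\mathsf z\,d\pi_j$. Tile the plane with half-open squares of diameter $r$, with a vertex at $\bar{\mathsf z}$ and a side parallel to $\mathbf e_j$. Masses and barycentres of squares refer to the image of $\pi_j$ under $\mathsf z$.

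Using extra independent randomness, draw two squares independently according to their masses. Keep the one whose barycentre has the larger component along $\mathbf e_j$, or the first in case of a tie. Let $\mathsf m_j$ be its mass and $\mathsf b_j$ its barycentre. Define $\pi_{j+1}$ by conditioning $\pi_j$ on the event that $\mathsf z$ lies in this square. The draws are included in $\cF_{(j+1)J}$.

Let $\EE'$ denote expectation over the two draws. For independent identically distributed $G,G'$,
\[
\EE\max(G,G')=\EE G+\tfrac12\EE|G-G'|\ge\EE G+\tfrac12\EE|G-\EE G| .
\]
Each square lies on one side of the line through $\bar{\mathsf z}$ orthogonal to $\mathbf e_j$. Hence
\begin{equation}\label{eq:gain}
\EE'[\mathbf e_j\cdot(\mathsf b_j-\bar{\mathsf z})]\ge\frac12\int|\mathbf e_j\cdot(\mathsf z-\bar{\mathsf z})|\,d\pi_j\ge\frac14\iint|\mathbf e_j\cdot(\mathsf z(\xi)-\mathsf z(\xi'))|\,d\pi_jd\pi_j .
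\end{equation}
Index the squares by $i\in\mathbb Z^2$, and call their masses $\mathsf m(i)$. Square $i$ is kept with probability at most $2\mathsf m(i)$. By H\"older's inequality and the summability of $(1+|i|^2)^{-2}$,
\[
\EE'\mathsf m_j^{-1/3}\le2\sum_i\mathsf m(i)^{2/3}\le C\Big(\sum_i\mathsf m(i)(1+|i|^2)\Big)^{2/3}\le C\Big(1+\int|\mathsf z|^2d\pi_j\Big).
\]
Together with \eqref{eq:one} and $\int\mathsf x_j\,d\pi_j=0$, this gives
\begin{equation}\label{eq:cost}
\EE_{jJ}\,\mathsf m_j^{-1/3}\le C\tau^2,\qquad\EE_{jJ}|\mathsf b_j|^2\le C\tau^2,\qquad\EE_{jJ}\,\bar{\mathsf z}=o(1).
\end{equation}

\paragraph{The cloud is rarely concentrated.} Define the energy
\[
I_j=\iint|\mathsf x_j(\xi)-\mathsf x_j(\xi')|^{-1/2}\,d\pi_jd\pi_j\ \ge1 .
\]
Let $\hat I_j$ be the same integral with $\mathsf z$ in place of $\mathsf x_j$. Then $I_0<\infty$ and $I_{j+1}\le\hat I_j\,\mathsf m_j^{-2}$.

Call block $j$ \emph{bad} if the shifted condition \eqref{eq:good} fails. By \eqref{eq:apriori}, the first half of that condition holds for all large $j$. By the ergodic theorem, the bad blocks have frequency $\PP(\cE>c_\tau)=o(1)$.

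Lemma~\ref{lem:two}, and \eqref{eq:mom} on the bad blocks, give $\EE_{jJ}[\hat I_j/I_j]\le e^{\ell_j}$, where
\[
\ell_j=C+C\tau\one_{\{j\text{ bad}\}}-\frac\tau{16}\one_{\{I_j\ge e^{\tau/16}\}} .
\]
By this bound and \eqref{eq:cost}, the products
\[
\prod_{j<n}\frac{\hat I_j}{I_j}\,e^{-\ell_j}\qquad\text{and}\qquad\prod_{j<n}\frac{\mathsf m_j^{-1/3}}{C\tau^2}
\]
are nonnegative supermartingales. They are therefore almost surely bounded, and
\[
0\le\log I_n\le\sum_{j<n}\ell_j+6n\log(C\tau^2)+O(1).
\]
Call block $j$ \emph{ready} if it is not bad and $I_j<e^{\tau/16}$. Dividing the last inequality by $n\tau$, we obtain
\begin{equation}\label{eq:ready}
\Av_j\one_{\{j\text{ not ready}\}}\le C\,\frac{\log\tau}\tau+o(1).
\end{equation}

On a ready block, Jensen's inequality gives
\[
\iint|\mathsf x_j(\xi)-\mathsf x_j(\xi')|\,d\pi_jd\pi_j\ge I_j^{-2}\ge e^{-\tau/8}.
\]
Set $c'_\tau=\frac14c_\tau e^{-\tau/8}$. By \eqref{eq:gain}, \eqref{eq:cost} and Lemma~\ref{lem:two}, on every block,
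\begin{equation}\label{eq:push}
\EE_{jJ}[\mathbf e_j\cdot\mathsf b_j]\ge c'_\tau\one_{\{j\text{ ready}\}}-o(1).
\end{equation}

\paragraph{The cloud follows the target.} By construction,
\[
V_{j+1}=\varrho V_j-\varepsilon\mathsf b_j+(T_{(j+1)J}-\varrho T_{jJ}),
\]
and the last bracket has norm at most $2\Lambda\Delta$. Take $M=\max(1,4\Lambda\tau/c'_\tau)$; this is legitimate because $c'_\tau$ does not depend on $M$. By \eqref{eq:scales}, $\varepsilon c'_\tau\ge2\Lambda\Delta$ and $\varepsilon\le M\Delta$. Expanding the square and using \eqref{eq:cost} and \eqref{eq:push},
\begin{align*}
\EE_{jJ}|V_{j+1}|^2-|V_j|^2&\le\Delta\Big(-|V_j|^2+|V_j|\big(4\Lambda\one_{\{j\text{ not ready}\}}+o(1)\big)+o(1)\Big)\\
&\le\Delta\Big(-\tfrac12|V_j|^2+C\Lambda^2\one_{\{j\text{ not ready}\}}+o(1)\Big).
\end{align*}
By \eqref{eq:apriori}, the sequence $V_j$ is bounded by an $\cF_0$-measurable variable. The martingale strong law and \eqref{eq:ready} therefore give
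\[
\Av_j|V_j|^2\le C\Lambda^2\frac{\log\tau}\tau+o(1).
\]

Now pick $\xi$ in the nonempty set $\bigcap_j\operatorname{supp}\pi_j$. For all $j$ and $n\le J$,
\[
|Y_{jJ+n}(\xi)-U_{jJ+n}-T_{jJ+n}|\le|V_j|+2\Lambda\Delta+\varepsilon\sup_{|x|\le1}|z_n(x)|,
\]
where $z_n$ refers to block $j$. The block averages of $\sup_x|z_n(x)|^2$ are bounded, and their conditional means are at most $C_\tau$ by \eqref{eq:one}. A last use of the martingale strong law yields
\[
\Av_n|Y_n(\xi)-U_n-T_n|^2\le C\Lambda^2\frac{\log\tau}\tau+o(1).
\]
Choose $\tau$ large, then $M$ as above, then $\varepsilon$ small. This gives \eqref{eq:goal}, and none of these choices depends on the sequence $(x_i)$ or on the interval.

We have found $\xi$ for almost every realisation of the noise and of the draws. By Fubini's theorem, such a $\xi$ exists for almost every realisation of the noise. \qed

\end{document}
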